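# Lower Bounds for Block Preconditioners and a BDDC Method with Torn Pressures for the Three-Field Biot Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block BDDC/FETI-DP method of Chu, Pavarino, and Zampini tears the displacement in Biot's model and solves a positive definite interface system with a block diagonal preconditioner. Each product with that system contains an exact global coarse solve. We determine when this solve can be avoided, for quasi-uniform meshes, a common continuous element for the two pressures, and subdomainwise Stokes stability. Among the reductions obtained by tearing and eliminating unknowns, only one other type is definite: it keeps the displacement continuous and tears the pressures. For constant coefficients with $\lambda\ge\mu$ and $c_0=\alpha^2/\lambda$, we find the best condition number attainable for this second system by any block diagonal preconditioner, up to constants and for all primal pressure spaces. Without primal total pressures it is of order $1+(\lambda/\mu)(h/H)$. With vertex constraints it reaches $(H/h)^{d-1}$ as $\lambda/\mu\to\infty$. We then construct a BDDC method whose operator contains no global solve and whose preconditioner couples displacement and multipliers only through its coarse problem. Its condition number is at most $C(1+\log(H/h))^2$ for $d=2,3$ and arbitrary positive subdomainwise constant values of all five coefficients. No block diagonal preconditioner has this property for the original system with constraints only on vertices and, in three dimensions, edges.

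## 1. Introduction

In Biot's model of consolidation, an elastic porous skeleton interacts with the fluid that fills it. Taking the total pressure as a third unknown [11, 15] gives discretizations that do not lock as the Lamé parameter $\lambda$ grows. The linear systems are large and indefinite, and with Taylor–Hood elements all three fields are continuous.

For positive definite problems, BDDC [3] and FETI-DP [6] with the same constraints and scalings have the same eigenvalues, apart from 0 and 1 [14]. They differ in the location of the coarse problem. In BDDC it belongs to the preconditioner and may be solved approximately. In FETI-DP it belongs to the operator, and the standard inexact variants work with an indefinite system [9]. For Stokes flow and almost incompressible elasticity with discontinuous pressures, BDDC was analyzed in [13, 16]. With continuous pressures, it has been applied to the indefinite interface system [18], but the bounds known to us concern the FETI-DP reduction of Li and Tu [12, 21] and its extension in [22]. Those bounds involve the inf-sup constant of the assembled problem.

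Chu, Pavarino, and Zampini [2] extended that reduction to the three-field Biot model. They tear the displacement, keep both pressures continuous, and use a block diagonal preconditioner with no primal total pressures. Their condition number bound is $C(1+\log(H/h))^2$, and their operator contains an exact displacement coarse solve. Since the method mixes BDDC and FETI-DP blocks, it is natural to exchange their roles and try to remove that solve. Under the assumptions of Section 2, we obtain three results.

First, the reduction of [2] and its mirror image are the only definite types (Lemma 3.1), and the equivalence of BDDC and FETI-DP does not carry over to their block preconditioners. For constant coefficients with $\lambda\ge\mu$ and $c_0=\alpha^2/\lambda$, Theorem 5.3 determines the best such preconditioner for the mirror system, up to constants. Without primal total pressures, even exact diagonal blocks are not robust in $\lambda$.

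Second, under the same coefficient assumptions, the obstruction applies to every definite reduction, provided at least a third of the $N$ subdomains are floating. Let $s$ count the conditions that tie subdomains together inside the operator, and let $r$ be the rank of the off-diagonal block of the preconditioner. Theorem 5.4 shows that robustness in $\lambda$ requires
$$s+r\ge N_*,$$
and that this threshold is attained. Here $N_*=N-1$ for a fully clamped body, and otherwise $N_*$ is the number of subdomains without a traction face.

Third, we construct a BDDC method with $s=0$ and $r=O(N)$. It satisfies the bound of [2] for arbitrary jumps of all coefficients, with no relation between $c_0$ and $\lambda$ and no global inf-sup condition (Theorem 5.8). Proposition 6.2 shows that no change of the diagonal blocks gives such robustness to the two-dimensional vertex-based method of [2].

Treating some fields by a primal method and others by a dual one was proposed for poroelasticity by Gosselet, Chiaruttini, Rey, and Feyel [7]. The principle behind Lemma 5.1 is classical in optimal block scaling [5]. Our construction uses flux constraints [13, 16, 20], rigid body moments [10], and deluxe averaging [4, 17]. To our knowledge, the estimates for the mirror system are new.

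Section 2 fixes the discretization, and Section 3 classifies the reductions. Section 4 defines the new preconditioner. The lower and upper bounds are proved in Section 5 and applied to examples in Section 6.

## 2. Mixed finite element discretization

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polytope. The subdomains $\Omega_1,\dots,\Omega_N$, $N\ge2$, form a conforming, shape-regular, quasi-uniform mesh of simplices or boxes of size $H$. A *face* is a side of dimension $d-1$.

The displacement $\mathbf u$, total pressure $\xi$, and pressure $p$ satisfy
$$
\begin{aligned}
-\operatorname{div}(2\mu\,\epsilon(\mathbf u))+\nabla\xi&=\mathbf f_1,\\
-\operatorname{div}\mathbf u-\lambda^{-1}(\xi-\alpha p)&=0,\\
\alpha\lambda^{-1}(\xi-\alpha p)-c_0p+\operatorname{div}(\kappa\nabla p)&=f_2 .
\end{aligned}
$$
The coefficients $\mu,\lambda,\alpha,c_0,\kappa$ are positive constants on each subdomain. We impose $\mathbf u=0$ on $\Gamma_d$ and $p=0$ on $\Gamma_p$, two nonempty unions of closed boundary faces, and natural conditions elsewhere. A boundary face outside $\Gamma_d$ is a *traction face*. A subdomain is *floating* if its closure does not meet $\Gamma_d$.

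The spaces $\mathbf V,W,Q$ consist of continuous Lagrange elements of fixed degrees, on shape-regular quasi-uniform meshes of size comparable to $h$ that refine the partition. We take $Q$ to be the subspace of $W$ vanishing on $\Gamma_p$, as in the continuous-pressure tests of [2]. For $\pi=(\xi,p)\in P:=W\times Q$, put
$$
\begin{gathered}
a_i(\mathbf u,\mathbf v)=2\mu_i(\epsilon(\mathbf u),\epsilon(\mathbf v))_{\Omega_i},\qquad
b_i(\mathbf v,\xi)=-(\operatorname{div}\mathbf v,\xi)_{\Omega_i},\\
n_i(\pi)=\lambda_i^{-1}\|\xi-\alpha_ip\|_{\Omega_i}^2+c_{0,i}\|p\|_{\Omega_i}^2+\kappa_i|p|_{1,\Omega_i}^2 .
\end{gathered}
$$
Here $\|\cdot\|$ is the $L^2$ norm and $|\cdot|_1$ the $H^1$ seminorm. Forms without a subscript are sums over $i$. The discrete Biot matrix is the matrix of the quadratic form
$$\mathcal A(\mathbf u,\pi)=a(\mathbf u,\mathbf u)+2b(\mathbf u,\xi)-n(\pi).$$
The system of [2] is the case $c_0=\alpha^2/\lambda$.

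A superscript $(i)$ denotes restriction to $\Omega_i$, and $\mathbf V_0^{(i)}=\mathbf V^{(i)}\cap H_0^1(\Omega_i)^d$. With $\bar\xi_i$ the mean of $\xi$ over $\Omega_i$, we assume local Stokes stability:
$$
\max_{\mathbf v\in\mathbf V_0^{(i)}}\frac{b_i(\mathbf v,\xi)}{|\mathbf v|_1}\ge\beta\|\xi-\bar\xi_i\|_{\Omega_i}
\qquad\forall\xi\in W^{(i)}. \tag{2.1}
$$
This holds for Taylor–Hood elements under the usual mesh conditions on each subdomain.

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\beta$, the degrees, and the shape-regularity and quasi-uniformity constants. We assume that $H/h$ exceeds a sufficiently large constant of this kind, and write $L=1+\log(H/h)$.

## 3. Subspace decompositions and reduced interface systems

### 3.1. Subspace decomposition

Let $\mathbf V^\times=\prod_i\mathbf V^{(i)}$, and define $W^\times,Q^\times$ likewise. An *interface node* belongs to at least two closed subdomains. The spaces $\mathbf V_I,W_I,Q_I$ consist of the functions vanishing at all interface nodes.

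A *glob* is a vertex, open edge, or open face of the partition shared by at least two subdomains. A glob of dimension $j$ has $\asymp(H/h)^j$ nodes. Since $\Omega$ is Lipschitz, the subdomains sharing a glob are connected through faces whose closures contain it.

Fix a unit normal $\mathbf n_F$ on each face $F\not\subset\Gamma_d$. Interpolating the polynomial face bubble and normalizing gives $\mathbf w_F\in\mathbf V$, supported in the adjacent subdomains and zero on all other faces, with
$$\int_F\mathbf w_F\cdot\mathbf n_F=1,\qquad|\mathbf w_F|_1^2\le CH^{-d}. \tag{3.1}$$
For a subdomainwise constant function $z$, its jump over an interior face is $[z]_F=(\operatorname{div}\mathbf w_F,z)$. Sums over $F$ run over interior faces.

Let $Z$ be the space of subdomainwise constants that vanish on every subdomain with a traction face. We write $N_0=\dim Z$ and let $P_Z$ be the $L^2$ projection onto $Z$.

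### 3.2. Dual-primal reductions

A *reduction* is specified in two steps. First choose arbitrary intermediate spaces
$$\mathbf V\subset\widetilde{\mathbf V}\subset\mathbf V^\times,\qquad W\subset\widetilde W\subset W^\times,\qquad Q\subset\widetilde Q\subset Q^\times,$$
and put $\widetilde P=\widetilde W\times\widetilde Q$. The Lagrange multipliers are the functionals $m$ on $\widetilde{\mathbf V}$ vanishing on $\mathbf V$, and the functionals $\varphi=(\varphi_\xi,\varphi_p)$ on $\widetilde P$ vanishing on $P$. The Biot system is equivalent to the system with quadratic form
$$\mathcal A(\mathbf u,\pi)+2m(\mathbf u)+2\varphi(\pi). \tag{3.2}$$

Then choose subspaces $\mathbf V_e\subset\widetilde{\mathbf V}$, $W_e\subset\widetilde W$, $Q_e\subset\widetilde Q$ that contain the interior spaces, with $\mathcal A$ nonsingular on $U_e=\mathbf V_e\times W_e\times Q_e$. The reduced matrix is the Schur complement obtained by eliminating $U_e$. The *coupling number* of the reduction is
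$$s=\sum_i\dim\bigl(U_e|_{\Omega_i}\bigr)-\dim U_e .$$
Thus $s=0$ exactly when the elimination splits into independent subdomain problems.

Let $K_u,K_\pi$ be the numbers of displacement and pressure unknowns that are kept. Let $T_u,T_\pi$ be the dimensions of the two multiplier spaces.

**Lemma 3.1.** *The reduced matrix has $K_u+T_\pi$ positive and $K_\pi+T_u$ negative eigenvalues. It is therefore definite exactly in the following cases.*

- *Type I: $K_u=T_\pi=0$. Then $s$ is at least three times the number of floating subdomains.*
- *Type II: $K_\pi=T_u=0$. Then $s\ge\dim(\mathbf V_e/\mathbf V_I)+\dim(W^\times/\widetilde W)$.*

*Proof.* Since $a$ is positive definite on $\mathbf V$ and $n$ is positive definite, $\mathcal A$ has inertia $(\dim\mathbf V,\dim P)$ on $\mathbf V\times P$. A symmetric matrix bordered by $T$ independent constraints has the inertia of its restriction to their null space plus $(T,T)$ [8]. We apply this to (3.2) with $T=T_u+T_\pi$.

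If $a(\mathbf v,\mathbf v)=0$, then $\mathbf v$ is subdomainwise rigid and $b(\mathbf v,\cdot)=0$. Nonsingularity on $U_e$ therefore forces $a$ to be positive definite on $\mathbf V_e$. The eliminated block then has inertia $(\dim\mathbf V_e,\dim W_e+\dim Q_e)$, and subtraction gives the first assertion.

In type I, $\mathbf V_e=\widetilde{\mathbf V}$ contains no nonzero subdomainwise rigid motion. Its codimension in $\mathbf V^\times$ is thus at least three per floating subdomain.

In type II, $W_e=\widetilde W$ contributes its codimension to $s$. Let $e=\dim(\mathbf V_e/\mathbf V_I)$, and choose $e$ interface nodal coordinates that are independent on $\mathbf V_e$. Each belongs to at least two subdomains, so the displacement contributes at least $2e-e$. ∎

### 3.3. The two definite reduced systems

We identify symmetric matrices with their quadratic forms. In type I with $W_e=W_I$ and $Q_e=Q_I$, the negative of the reduced matrix is the operator of [2]:
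$$
G_{\rm I}(m,\pi_\Gamma)=\min_{\pi}\Big\{n(\pi)+\max_{\mathbf v\in\widetilde{\mathbf V}}\big[2b(\mathbf v,\xi)+2m(\mathbf v)-a(\mathbf v,\mathbf v)\big]\Big\}. \tag{3.3}
$$
In type II with $\mathbf V_e=\mathbf V_I$, the reduced matrix is
$$
G_{\rm II}(\mathbf u_\Gamma,\varphi)=\min_{\mathbf u}\Big\{a(\mathbf u,\mathbf u)+\max_{\pi\in\widetilde P}\big[2b(\mathbf u,\xi)+2\varphi(\pi)-n(\pi)\big]\Big\}. \tag{3.4}
$$
The minima run over $\pi\in P$ and $\mathbf u\in\mathbf V$ with the given interface values. A larger $\mathbf V_e$ amounts to a further minimization in (3.4).

We denote by $S_i(\mathbf u_\Gamma,\varphi)$ the expression (3.4) formed with $a_i,b_i,n_i,\mathbf V^{(i)},P^{(i)}$. Here $\varphi$ is any linear combination of the pressure values at the interface nodes of $\Omega_i$.

### 3.4. Preliminary results

**Lemma 3.2.** *For $\xi\in W^{(i)}$ and any face $F\not\subset\Gamma_d$ of $\Omega_i$,*
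$$\max_{\mathbf v\in\mathbf V_0^{(i)}+\operatorname{span}\{\mathbf w_F\}}\frac{b_i(\mathbf v,\xi)}{|\mathbf v|_{1,\Omega_i}}\ge c\|\xi\|_{\Omega_i}. \tag{3.5}$$
*Moreover,*
$$\Theta_i(\xi):=\max_{\mathbf v\in\mathbf V_I^{(i)}}\frac{b_i(\mathbf v,\xi)^2}{a_i(\mathbf v,\mathbf v)}\asymp\mu_i^{-1}\|\xi-P_Z\xi\|_{\Omega_i}^2. \tag{3.6}$$

*Proof.* The maximum in (3.5) controls $\|\xi-\bar\xi_i\|$ by (2.1). It controls $H^{d/2}|\bar\xi_i|$ by (3.1) and
$$|\bar\xi_i|\le|b_i(\mathbf w_F,\xi)|+|b_i(\mathbf w_F,\xi-\bar\xi_i)|.$$
If $\Omega_i$ has a traction face $F$, then $\mathbf w_F\in\mathbf V_I^{(i)}$, and (3.6) follows from (3.5) and the Cauchy–Schwarz inequality. Otherwise $\mathbf V_I^{(i)}=\mathbf V_0^{(i)}$, and we use (2.1) and $b_i(\mathbf v,1)=0$. ∎

**Lemma 3.3.** *Let $x=(\mathbf u_\Gamma,\varphi)$, and let $\mathbf u$ be the minimizer in (3.4). Then, for all $\pi\in\widetilde P$,*
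$$a(\mathbf u,\mathbf u)\le G_{\rm II}(x),\qquad\varphi(\pi)^2\le C\,G_{\rm II}(x)\big(n(\pi)+\|\mu^{-1/2}\xi\|^2\big), \tag{3.7}$$
*and*
$$G_{\rm II}(0,\varphi)=\max_{\pi\in\widetilde P}\frac{\varphi(\pi)^2}{n(\pi)+\Theta(\xi)}. \tag{3.8}$$
*The same statements hold for $S_i$ with the local forms. If $\mathbf v\in\mathbf V^{(i)}$, and either $\int_{\Omega_i}\operatorname{div}\mathbf v=0$ or $\Omega_i$ has a traction face, then*
$$S_i(\mathbf v_\Gamma,0)\le Ca_i(\mathbf v,\mathbf v). \tag{3.9}$$

*Proof.* The inner maximum in (3.4) equals $\max_\pi(b(\mathbf u,\xi)+\varphi(\pi))^2/n(\pi)$. Together with $b(\mathbf u,\xi)^2\le Ca(\mathbf u,\mathbf u)\|\mu^{-1/2}\xi\|^2$, this gives (3.7). Exchanging the minimum and maximum of the convex–concave quadratic gives (3.8).

Under the last hypothesis, (3.6) yields $b_i(\mathbf v,\xi)^2\le Ca_i(\mathbf v,\mathbf v)\Theta_i(\xi)$. By duality, there is $\mathbf v'\in\mathbf V_I^{(i)}$ with $b_i(\mathbf v+\mathbf v',\cdot)=0$ on $W^{(i)}$ and $a_i(\mathbf v',\mathbf v')\le Ca_i(\mathbf v,\mathbf v)$. The extension $\mathbf v+\mathbf v'$ proves (3.9). ∎

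For $0\le j\le d-1$, we say that $\widetilde W$ has *level $j$* if it satisfies two conditions:

- it contains every function of $W^\times$ that is single-valued at the nodes of all globs of dimension at most $j$;
- its members have single-valued nodal means on every glob of dimension $j$.

In particular, $W$ has level $d-1$. All distances below are in $L^2(\Omega)$.

**Lemma 3.4.** *If $\widetilde W$ has level $j$ and $z$ is subdomainwise constant, then*
$$\operatorname{dist}(z,\widetilde W)^2\asymp h^{d-j}H^j\sum_F[z]_F^2 .$$

*Proof.* For the upper bound, average the nodal values of $z$ on the globs of dimension at most $j$. Each such glob has $O((H/h)^j)$ nodes, and each basis function has squared norm $O(h^d)$. The differences of $z$ around a glob are sums of boundedly many face jumps.

For the lower bound, let $\xi\in\widetilde W$, and let $F$ separate $\Omega_i$ and $\Omega_l$. On a $j$-dimensional glob in $\overline F$, the two nodal means of $z-\xi$ differ by $\pm[z]_F$. Hence
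$$[z]_F^2\le C(h/H)^jh^{-d}\|z-\xi\|^2_{\Omega_i\cup\Omega_l},$$
and we sum over $F$. ∎

The next lemma follows the macroelement argument of [1].

**Lemma 3.5.** *There is a linear map $\psi\mapsto\mathbf u(\psi)\in\mathbf V$, defined for $\psi\in W^\times$ orthogonal to $W$, such that*
$$(\operatorname{div}\mathbf u(\psi),\xi)=(\psi,\xi)\quad\forall\xi\in W^\times,\qquad|\mathbf u(\psi)|_1\le C\|\psi\|.$$

*Proof.* For every subdomainwise constant $z$, Lemma 3.4 gives
$$(\psi,z)^2\le\|\psi\|^2\operatorname{dist}(z,W)^2\le ChH^{d-1}\|\psi\|^2\sum_F[z]_F^2 .$$
Riesz representation on the space of jump vectors provides numbers $t_F$, linear in $\psi$, with $(\psi,z)=\sum_Ft_F[z]_F$ and $\sum_Ft_F^2\le ChH^{d-1}\|\psi\|^2$.

The function $\mathbf u_0=\sum_Ft_F\mathbf w_F$ satisfies $|\mathbf u_0|_1\le C\|\psi\|$, and $\psi-\operatorname{div}\mathbf u_0$ has zero mean on every subdomain. Add the minimum-norm corrections in $\mathbf V_0^{(i)}$ provided by (2.1). ∎

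## 4. A BDDC preconditioner with torn pressures

### 4.1. Primal variables

Consider the type II reduction with $\widetilde W=W^\times$, $\widetilde Q=Q^\times$, and $\mathbf V_e=\mathbf V_I$. It has $s=0$.

Let $X^\times$ be the product of the domains of the forms $S_i$, and put $S=\sum_iS_i$. Call $x\in X^\times$ *conforming* at an interface node if its displacement values there agree, and if the coefficients of $\varphi_\xi$, and those of $\varphi_p$, add up to zero over the subdomains. Let $X$ be the space of vectors that are conforming everywhere. Then $G_{\rm II}=S|_X$, so a product with $G_{\rm II}$ costs one solve per subdomain.

On each glob $g$ we use the following primal variables, omitting the components removed by Dirichlet conditions.

- **(P1)** If $\dim g\le d-2$: the nodal moments $\sum_{\mathbf x\in g}\mathbf u(\mathbf x)\cdot\mathbf r(\mathbf x)$ against rigid motions $\mathbf r$.
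- **(P2)** The fluxes $\int_{\Omega_l}\operatorname{div}\mathbf u_g$ for the subdomains $\Omega_l$ sharing $g$. Here $\mathbf u_g$ has the nodal values of $\mathbf u$ on $g$ and vanishes at all other nodes.
- **(P3)** The sum of the coefficients of $\varphi_\xi$ on $g$, and the corresponding sum for $\varphi_p$.

In two dimensions, (P1) and (P2) amount to the vertex values and one normal flux per interface edge.

Let $\widetilde X\subset X^\times$ be the subspace on which (P1) and (P2) agree among the subdomains sharing each glob, while each variable (P3) adds up to zero over them.

**Lemma 4.1.** *The form $S$ is positive definite on $\widetilde X$.*

*Proof.* If $S(x)=0$, then (3.7) shows that $\varphi=0$ and that the displacement is subdomainwise rigid. Neighboring rigid motions agree at the vertices of their common face, so they coincide. The resulting global rigid motion vanishes on $\Gamma_d$ and is therefore zero. ∎

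### 4.2. Averaging operator and subspace solvers

Let $X_\Delta\subset\widetilde X$ be the subspace on which all primal variables vanish, and let $X_{\Delta,g}$ be its part supported on $g$. The $S$-orthogonal complement $X_\Pi$ of $X_\Delta$ in $\widetilde X$ is the coarse space. Its dimension is at most $CN$. We separate displacement and multipliers by setting
$$S^0(\mathbf u_\Gamma,\varphi)=S(\mathbf u_\Gamma,0)+S(0,\varphi),$$
and define $S_i^0$ in the same way. Note that $S\le2S^0$.

For $x\in\widetilde X$, let $y_g$ minimize $S^0$ among all $y\in X_{\Delta,g}$ for which $x-y$ is conforming on $g$. Lemma 5.7 exhibits such a $y$. Then
$$Ex=x-\sum_gy_g$$
is a linear projection of $\widetilde X$ onto $X$. It is a deluxe average, and it acts on displacement and multipliers separately.

With the inclusions of the subspaces understood, our preconditioner is
$$M_B^{-1}=E\Big((S^0|_{X_\Delta})^{-1}+(S|_{X_\Pi})^{-1}\Big)E^T. \tag{4.1}$$
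The first inverse consists of independent subdomain problems and is block diagonal with respect to $(\mathbf u_\Gamma,\varphi)$. Only the coarse term couples these two blocks.

## 5. Convergence rate estimates

All preconditioners are symmetric positive definite. We write $\operatorname{eig}_k$ for the $k$th smallest eigenvalue of the preconditioned operator. Thus $\operatorname{eig}_{\max}/\operatorname{eig}_k$ is the condition number after $k-1$ small eigenvalues have been discarded.

### 5.1. Eigenvalue estimates for block preconditioners

Split the unknowns into two groups, $(m,\pi_\Gamma)$ in type I and $(\mathbf u_\Gamma,\varphi)$ in type II. The *coupling rank* $r(M)$ is the rank of the off-diagonal block of $M$, which equals that of $M^{-1}$. Preconditioners with three diagonal blocks, as in [2], have $r(M)=0$.

**Lemma 5.1.** *Let $G$ be positive definite on $X_1\times X_2$, and let $r(M)\le r$. Suppose that $Y_0\subset X_2$ has dimension $k+r$, and that a linear map $T:Y_0\to X_1$ satisfies $G(Ty,y)\le\theta\,G(0,y)$. Then $\operatorname{eig}_k\le\theta\operatorname{eig}_{\max}$.*

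*Proof.* The off-diagonal block of $M$ vanishes on a $k$-dimensional subspace of $Y_0$. On that subspace,
$$G(Ty,y)\le\theta\operatorname{eig}_{\max}M(0,y)\le\theta\operatorname{eig}_{\max}M(Ty,y).$$
The min–max principle gives the result. ∎

For the rest of this subsection we assume that
$$\text{the coefficients are constant},\qquad\lambda\ge\mu,\qquad c_0=\alpha^2/\lambda. \tag{5.1}$$
Then
$$n(\xi,p)\ge\tfrac12\max\{n(\xi,0),\,n(0,p)\}. \tag{5.2}$$
On $Z$, define the quadratic forms
$$D(z)=\operatorname{dist}(z,W)^2+\frac\mu\lambda\|z\|^2,\qquad\widetilde D(z)=\operatorname{dist}(z,\widetilde W)^2+\frac\mu\lambda\|z\|^2 .$$
Let $\rho_1\ge\dots\ge\rho_{N_0}\ge1$ be the eigenvalues of $D$ relative to $\widetilde D$, and put $\rho_k=1$ for $k>N_0$.

We represent the total pressure multiplier as $\varphi_\xi=(\psi,\cdot)$, with $\psi\in Y:=\widetilde W\cap W^\perp$. The arguments of $G_{\rm II}$ are then written $(\mathbf u_\Gamma,\psi,\varphi_p)$.

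**Lemma 5.2.** *Under (5.1), $G_{\rm II}(0,\psi,0)\asymp\mu R(\psi)$ on $Y$, where*
$$R(\psi)=\|\psi\|^2+\max_{z\in Z}\frac{(\psi,z)^2}{\widetilde D(z)}$$
*and the maximum is zero if $Z=\{0\}$. The $k$th largest eigenvalue of $R$ relative to $\|\cdot\|^2$ is $\rho_k$, and $\rho_k=1$ for $k>\dim Y$.*

*Proof.* By (3.6), (3.8), and (5.2), $G_{\rm II}(0,\psi,0)\asymp\mu q(\psi)$, where
$$q(\psi)=\max_{\xi\in\widetilde W}\frac{(\psi,\xi)^2}{J(\xi)},\qquad J(\xi)=\|\xi-P_Z\xi\|^2+\frac\mu\lambda\|\xi\|^2 .$$
The choice $\xi=\psi$ gives $q(\psi)\ge\|\psi\|^2/2$. If $\xi$ is the orthogonal projection of $z\in Z$ onto $\widetilde W$, then $(\psi,\xi)=(\psi,z)$ and $J(\xi)\le\widetilde D(z)$. Hence $R\le3q$.

Conversely, for $\xi\in\widetilde W$ and $z=P_Z\xi$, we have $\widetilde D(z)\le J(\xi)$ and
$$|(\psi,\xi)|\le|(\psi,z)|+\|\psi\|J(\xi)^{1/2}.$$
Hence $q\le2R$.

Now regard the orthogonal projection $P_Y$ as a map from $(Z,\widetilde D)$ to $Y$. Then $R(\psi)=\|\psi\|^2+\widetilde D(P_Y^*\psi)$. The operators $P_YP_Y^*$ and $P_Y^*P_Y$ have the same nonzero eigenvalues. Since $\|P_Yz\|^2=D(z)-\widetilde D(z)$, these are the nonzero numbers $\rho_k-1$. ∎

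**Theorem 5.3.** *Assume (5.1), and consider a type II reduction with $\mathbf V_e=\mathbf V_I$ and arbitrary $\widetilde W,\widetilde Q$. For every $r\ge0$ and every $k$ from 1 to the order of $G_{\rm II}$,*
$$\inf_{r(M)\le r}\frac{\operatorname{eig}_{\max}(M^{-1}G_{\rm II})}{\operatorname{eig}_k(M^{-1}G_{\rm II})}\asymp\rho_{k+r}.$$
*For $r=0$, the upper bound holds for the preconditioner formed from the three diagonal blocks of $G_{\rm II}$.*

*Proof.* Write $G=G_{\rm II}$.

*Lower bound.* There is nothing to prove if $k+r>\dim Y$. The field of Lemma 3.5 satisfies $b(\mathbf u(\psi),\xi)+(\psi,\xi)=0$ for all $\xi\in\widetilde W$. The inner maximum in (3.4) then vanishes, so
$$G(\mathbf u(\psi)_\Gamma,\psi,0)\le C\mu\|\psi\|^2. \tag{5.3}$$
By Lemma 5.2, $G(0,\psi,0)\ge c\mu\rho_{k+r}\|\psi\|^2$ on a subspace of dimension $k+r$. Apply Lemma 5.1.

*Upper bound.* For $x=(\mathbf u_\Gamma,\psi,\varphi_p)$, put
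$$M_0(x)=G(\mathbf u_\Gamma,0,0)+G(0,\psi,0)+G(0,0,\varphi_p).$$
Then $G\le3M_0$. Taking $\pi=(\psi,0)$ in (3.7) gives $\mu\|\psi\|^2\le CG(x)$. Taking $\pi=(0,p)$ and using (3.8) and (5.2) gives $G(0,0,\varphi_p)\le CG(x)$. The triangle inequality gives
$$G(\mathbf u_\Gamma,0,0)\le3\big(G(x)+G(0,\psi,0)+G(0,0,\varphi_p)\big).$$
Consequently $M_0(x)\le C(G(x)+\mu R(\psi))$. By Lemma 5.2, this is at most $C\rho_kG(x)$ on a subspace of codimension at most $k-1$. This proves the case $r=0$.

For general $r$, let $(\theta_j,x_j)$ be the $M_0$-orthonormal eigenpairs of $M_0^{-1}G$, in increasing order. The preconditioner
$$M^{-1}=M_0^{-1}+\sum_{j\le r}(\theta_{\max}/\theta_j-1)\,x_jx_j^T$$
has coupling rank at most $r$. It moves the first $r$ eigenvalues to $\theta_{\max}$ and leaves the others unchanged. ∎

To treat all definite reductions, let $\omega_1\ge\dots\ge\omega_{N_0}$ be the eigenvalues on $Z$ of the graph Laplacian $\sum_F[z]_F^2$ relative to $\sum_iz_i^2$. The adjacency graph is connected. The number $N_*$ of positive eigenvalues is therefore $N_0$ if there is a traction face, and $N-1$ otherwise.

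Every subdomain has between one and six neighbors across faces. Hence $Z$ contains the indicator functions of at least $N_0/7$ pairwise nonadjacent subdomains, and the min–max principle gives
$$1\le\omega_k\le12\qquad\text{for }k\le N_0/7. \tag{5.4}$$

**Theorem 5.4.** *Assume (5.1), and let at least $N/3$ subdomains be floating. Consider any definite reduction with coupling number $s$ and any preconditioner with coupling rank $r$. If $k\ge1$ and $s+r+k\le N_*$, then*
$$\frac{\operatorname{eig}_{\max}}{\operatorname{eig}_k}\ge c\,\frac\lambda\mu\,\frac hH\,\omega_{s+r+k}.$$
*In particular, a condition number bounded independently of $\lambda$ requires $s+r\ge N_*$. Condition numbers at most $C$ are attained with $s=N_*$, $r=0$, and also with $s=0$, $r\le N_*$.*

*Proof.* Since $s<N$, Lemma 3.1 shows that the reduction is of type II. Put $e=\dim(\mathbf V_e/\mathbf V_I)$ and $s'=\dim(W^\times/\widetilde W)$, so that $e+s'\le s$.

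The additional minimization over $\mathbf V_e$ preserves (5.3). It leaves $G_{\rm II}(0,\psi,0)$ unchanged if $(0,\psi,0)$ is $G_{\rm II}$-orthogonal to $(\mathbf v_\Gamma,0,0)$ for all $\mathbf v\in\mathbf V_e$. These are at most $e$ conditions on $\psi$. The preceding proof therefore gives
$$\operatorname{eig}_{\max}/\operatorname{eig}_k\ge c\rho_{k+r+e}.$$

The span of the first $k+r+s$ eigenvectors of the graph Laplacian meets $\widetilde W$ in a space of dimension at least $k+r+e$. On that space $\widetilde D(z)=(\mu/\lambda)\|z\|^2$, while Lemma 3.4 gives $D(z)\ge c(h/H)\omega_{k+r+s}\|z\|^2$. This proves the lower bound.

For attainment, take $\mathbf V_e=\mathbf V_I$ and $\widetilde Q=Q^\times$ in Theorem 5.3. The space $\widetilde W=W\oplus(W+Z)^\perp$, with the complement taken in $W^\times$, has codimension $N_*$ and satisfies $\widetilde D=D$. For $\widetilde W=W^\times$, the form $D-\widetilde D$ has rank $N_*$, so $\rho_{N_*+1}=1$. ∎

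The field $\mathbf u(\psi)$ in these proofs is discretely divergence free, yet it changes the volumes of individual subdomains. The multiplier cancels this change. Each diagonal block sees only one of the two contributions and, without primal constraints, penalizes it with weight $\lambda$.

### 5.2. Condition number estimates for the BDDC preconditioner

We now allow arbitrary positive subdomainwise constant coefficients. On $\Omega_i$, write $\|v\|_\ell^2=\ell^{-2}\|v\|^2+|v|_1^2$. Let $\Sigma$ be the union of the closed $(d-2)$-dimensional sides of $\Omega_i$, let $\delta=\operatorname{dist}(\cdot,\Sigma)$, and let $I_h$ denote nodal interpolation. The next estimates are standard [19, Section 4.6]; we include a proof for any fixed degree.

**Lemma 5.5.** *For each face $F$ of $\Omega_i$ there is a function $0\le\vartheta_F\le1$, equal to 1 at the nodes of the open face and to 0 at the other boundary nodes, such that every finite element function $v$ satisfies*
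$$h^{d-2}\sum_{\mathbf x\in\Sigma}|v(\mathbf x)|^2\le CL\|v\|_H^2, \tag{5.5}$$
$$|I_h(\vartheta_Fv)|_1^2\le C\int_{\Omega_i}\Big(|\nabla v|^2+\frac{|v|^2}{(\delta+h)^2}\Big)\le CL^2\|v\|_H^2. \tag{5.6}$$

*Proof.* Scale to $H=1$ and extend $v$ boundedly to $H^1(\mathbb R^d)$. Apply Hölder's inequality and $\|v\|_{L^q(\mathbb R^2)}^2\le Cq\|v\|_{H^1(\mathbb R^2)}^2$ with $q=2L$. For $d=3$, do this on the planes orthogonal to each edge and integrate along it. We obtain
$$\int_{\{\delta<t\}}|v|^2\le Ct^2L\|v\|_H^2\qquad(t\ge h).$$
Taking $t\asymp h$ gives (5.5). Summing over dyadic values of $t$ gives the second inequality in (5.6).

Let $d_F$ and $d_F'$ be the distances to $F$ and to $\partial\Omega_i\setminus F$. For a small constant $c$, the function $\vartheta_F=d_F'/\max(d_F+d_F',ch)$ has the required nodal values. Shape regularity gives $|\nabla\vartheta_F|\le C/(\delta+h)$. The first inequality in (5.6) follows by estimating nodal differences on each element. ∎

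**Lemma 5.6.** *Let $\sigma>0$, $\kappa\ge0$, and $v\in W^{(i)}$. Let $\bar v_g$ be the nodal mean of $v$ on a glob $g$ of $\Omega_i$. There is $v_g\in W^{(i)}$, equal to $v-\bar v_g$ at the nodes of $g$ and zero at the other boundary nodes, with*
$$\sigma\|v_g\|^2+\kappa|v_g|_1^2\le CL^2\big(\sigma\|v-\bar v_i\|^2+\kappa|v|_1^2\big).$$

*Proof.* We may assume $\bar v_i=0$. Let $\ell$ be the point of $[h,H]$ nearest to $(\kappa/\sigma)^{1/2}$, and put $\gamma=\max(\sigma\ell^2,\kappa)$. The left side is at most $\gamma\|v_g\|_\ell^2$. Moreover,
$$\gamma\|v\|_\ell^2\le C(\sigma\|v\|^2+\kappa|v|_1^2).$$
This follows from the inverse inequality if $\kappa<\sigma h^2$, from Poincaré's inequality if $\kappa>\sigma H^2$, and holds with equality and $C=1$ otherwise. It thus suffices to prove $\|v_g\|_\ell\le CL\|v\|_\ell$.

If $\dim g\le d-2$, let $v_g$ vanish at all nodes outside $g$. Subtracting the mean does not increase the sum of squares. Hence $\|v_g\|_\ell^2\le Ch^{d-2}\sum_{\mathbf x\in g}|v(\mathbf x)|^2$, and (5.5) applies.

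If $g$ is a face $F$, put $\chi=I_h(1-d_F/\ell)_+$. Then $\|\chi\|_\ell^2\le CH^{d-1}/\ell$, while the trace inequality gives
$$|\bar v_F|^2\le CH^{1-d}\|v\|_{L^2(F)}^2\le CH^{1-d}\ell\,\|v\|_\ell^2 .$$
Thus $w=v-\bar v_F\chi$ satisfies $\|w\|_\ell\le C\|v\|_\ell$. Take $v_g=I_h(\vartheta_Fw)$, and use (5.6) together with $\|v_g\|\le C\|w\|$. ∎

**Lemma 5.7.** *For every $x\in\widetilde X$ and every glob $g$, there is $y\in X_{\Delta,g}$ such that $x-y$ is conforming on $g$ and*
$$S_i^0(y_i)\le CL^2S_i(x_i)$$
*for each subdomain $\Omega_i$ sharing $g$.*

*Proof.* Write $x_i=(\mathbf u_\Gamma,\varphi)$, let $\mathbf u$ be its minimizing extension, and omit the index $i$ on the coefficients. We construct $y_i=(\mathbf u'_\Gamma,\varphi')$.

*Multipliers.* Obtain $\varphi'$ by subtracting from the coefficients of $\varphi_\xi$ and $\varphi_p$ on $g$ their respective means, and setting all other coefficients to zero. Its variables (P3) vanish. Since $x\in\widetilde X$, the subtracted means add up to zero over the subdomains, so the remainder is conforming on $g$.

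For $\pi=(\xi,p)\in P^{(i)}$, put $\tau=\alpha\mu/(\lambda+\mu)$ and $\zeta=\xi-\tau p\in W^{(i)}$. Completing the square gives
$$
\mathcal N(\pi):=n_i(\pi)+\frac{\|\xi\|^2}{\mu}
=\Big(\frac1\mu+\frac1\lambda\Big)\|\zeta\|^2+\Big(c_0+\frac{\alpha^2}{\lambda+\mu}\Big)\|p\|^2+\kappa|p|_1^2 .
$$
Apply Lemma 5.6 to $\zeta$ and $p$ with the weights in this identity, and set $\pi_g=(\zeta_g+\tau p_g,\,p_g)$. This pair satisfies the Dirichlet condition. Its boundary nodal values are $(\xi-\bar\xi_g,\,p-\bar p_g)$ on $g$ and zero elsewhere. Hence $\varphi'(\pi)=\varphi(\pi_g)$.

Removing subdomain means does not increase $n_i$. Therefore, by (3.6),
$$\mathcal N(\pi_g)\le CL^2\mathcal N(\pi-\bar\pi_i)\le CL^2\big(n_i(\pi)+\Theta_i(\xi)\big).$$
Now (3.7) and (3.8) yield $S_i(0,\varphi')\le CL^2S_i(x_i)$.

*Displacement.* There is nothing to do if $g\subset\Gamma_d$. By Korn's inequality, there is a function $\mathbf v$, differing from $\mathbf u$ by a rigid motion, with
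$$\mu\|\mathbf v\|_H^2\le Ca_i(\mathbf u,\mathbf u)\le CS_i(x_i).$$
By (3.9), it suffices to find $\mathbf u'\in\mathbf V^{(i)}$ with three properties:

- its primal variables, and its values at the boundary nodes outside $g$, vanish;
- the values of $\mathbf u-\mathbf u'$ on $g$ do not depend on $i$;
- $|\mathbf u'|_1\le CL\|\mathbf v\|_H$.

If $\dim g\le d-2$, project the nodal values of $\mathbf u$ on $g$ onto the null space of (P1) and (P2), orthogonally in the Euclidean inner product, and extend by zero. The remainder is determined by the primal variables. The projection annihilates rigid motions, so (5.5) gives the bound.

If $g$ is a face $F$, let $\mathbf r_F(\mathbf u)$ be the rigid motion that best fits $\mathbf u$, in the least squares sense, at the nodes of $\partial F$. It is determined by (P1), so it is the same on both sides of $F$. Put
$$\mathbf u''=I_h\big(\vartheta_F(\mathbf u-\mathbf r_F(\mathbf u))\big),\qquad t=\int_F\mathbf u''\cdot\mathbf n_F,\qquad\mathbf u'=\mathbf u''-t\,\mathbf w_F .$$
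By (P2), $t$ is also the same on both sides. The first two properties follow.

For the third, note that $\mathbf u-\mathbf r_F(\mathbf u)=\mathbf v-\mathbf r$, where $\mathbf r=\mathbf r_F(\mathbf v)$. Norm equivalence for rigid motions, the least squares property, and (5.5) give
$$\|\mathbf r\|_{L^\infty(\Omega_i)}^2+H^2|\nabla\mathbf r|^2\le C(h/H)^{d-2}\sum_{\mathbf x\in\partial F}|\mathbf v(\mathbf x)|^2\le CH^{2-d}L\|\mathbf v\|_H^2 .$$
Since $\int_{\Omega_i}(\delta+h)^{-2}\le CH^{d-2}L$, the first inequality in (5.6) bounds $|I_h(\vartheta_F\mathbf r)|_1$ by $CL\|\mathbf v\|_H$. The full estimate (5.6) gives the same bound for $|I_h(\vartheta_F\mathbf v)|_1$. Finally, $|t|\le CH^{d/2}|\mathbf u''|_1$ by the divergence theorem, and (3.1) completes the estimate. ∎

**Theorem 5.8.** *Under the assumptions of Section 2, let $\mu,\lambda,\alpha,c_0,\kappa$ take arbitrary positive values on the subdomains. The reduction of Section 4 has $s=0$, the preconditioner (4.1) has $r(M_B)\le CN$, and*
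$$\operatorname{cond}(M_B^{-1}G_{\rm II})\le C\Big(1+\log\frac Hh\Big)^2 .$$
*The constant is independent of $N$, $H$, $h$, the coefficients, $\Gamma_d$, $\Gamma_p$, and the inf-sup constant of $\Omega$.*

*Proof.* The statements on $s$ and $r(M_B)$ follow from Section 4. Each subdomain has boundedly many globs, so Lemma 5.7 and the minimality of $y_g$ give
$$S(x-Ex)\le C\sum_gS^0(y_g)\le CL^2S(x).$$
Hence $S(Ex)\le CL^2S(x)$ on $\widetilde X$.

If $x=(\mathbf u_\Gamma,\varphi)\in X_\Delta$, its minimizing extensions satisfy the hypothesis of (3.9), because the fluxes (P2) vanish. Thus $S(\mathbf u_\Gamma,0)\le CS(x)$, and the triangle inequality gives $S(0,\varphi)\le CS(x)$. Therefore $S^0\asymp S$ on $X_\Delta$, and
$$S^\sharp(x_\Delta+x_\Pi):=S^0(x_\Delta)+S(x_\Pi)\asymp S(x_\Delta+x_\Pi).$$

For every functional $f$ on $X$,
$$f^TM_B^{-1}f=\max_{x\in\widetilde X}\frac{f(Ex)^2}{S^\sharp(x)},\qquad f^TG_{\rm II}^{-1}f=\max_{x\in X}\frac{f(x)^2}{S(x)} .$$
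Restricting the first maximum to $X$ gives $M_B^{-1}\ge cG_{\rm II}^{-1}$. The bound on $E$ gives $M_B^{-1}\le CL^2G_{\rm II}^{-1}$. ∎

The coarse solve in (4.1) may be inexact. If $S|_{X_\Pi}$ is replaced by a form between $\gamma_1S$ and $\gamma_2S$, with $0<\gamma_1\le1\le\gamma_2$, the same proof gives the bound $C(\gamma_2/\gamma_1)L^2$. The system being solved does not change.

## 6. Examples

### 6.1. Standard primal spaces

**Corollary 6.1.** *In the setting of Theorem 5.3, let $k+r\le N_0/7$. For every $\widetilde Q$, the best value of $\operatorname{eig}_{\max}/\operatorname{eig}_k$ over preconditioners of coupling rank at most $r$ has the following order.*

| Primal total pressure variables | Best order |
|---|---|
| None | $1+\frac\lambda\mu\frac hH$ |
| Vertex values | $1+\min\{\frac\lambda\mu\frac hH,\ (H/h)^{d-1}\}$ |
| Vertex values with edge means or all edge values, $d=3$ | $1+\min\{\frac\lambda\mu\frac hH,\ H/h\}$ |
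| Face means | $1$ |

*Proof.* For a space of level $j$, Lemma 3.4 and the min–max principle give
$$\rho_l\asymp\frac{(h/H)\,\omega_l+\mu/\lambda}{(h/H)^{d-j}\,\omega_l+\mu/\lambda},\qquad l\le N_0 .$$
For $\widetilde W=W^\times$, the first term of the denominator is absent. Take $l=k+r$ and use (5.4). ∎

In the clamped test of [2], a single small eigenvalue is set aside as an outlier. That remedy is not available here, since the number of small eigenvalues is at least proportional to $N_0$.

### 6.2. Jumping coefficients in the original reduction

Consider $G_{\rm I}$ on a partition into equal squares or cubes. Suppose that the constraints defining $\widetilde{\mathbf V}$ involve only globs of dimension at most $d-2$. This includes the two-dimensional vertex space of [2].

Let $\mathcal S$ be a set of subdomains whose closures are pairwise disjoint and do not meet $\partial\Omega$. For $\Lambda\ge1$, take $(\mu,\lambda)=(1,\Lambda)$ on $\mathcal S$ and $(\mu,\lambda)=(\Lambda,\Lambda^2)$ elsewhere. The other coefficients are arbitrary.

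**Proposition 6.2.** *In this setting, every preconditioner with $k+r(M)\le|\mathcal S|$ satisfies*
$$\frac{\operatorname{eig}_{\max}(M^{-1}G_{\rm I})}{\operatorname{eig}_k(M^{-1}G_{\rm I})}\ge c\,\Lambda\,\frac hH .$$

*Proof.* Let $z$ be subdomainwise constant and supported on $\mathcal S$. Let $\xi\in W$ equal $z_i$ at the nodes of $\overline\Omega_i$ for $\Omega_i\in\mathcal S$, and zero at all other nodes. Then $\|\xi\|\le C\|z\|$, the difference $\xi-z$ vanishes on $\mathcal S$, and $n(\xi,0)\le C\|z\|^2/\Lambda$.

The $3^d-1$ subdomains around $\Omega_i\in\mathcal S$ form a Lipschitz shell $O_i$ of fixed shape, on which $\mu=\Lambda$. Rigid motions have zero flux through $\partial\Omega_i$. The trace and Korn inequalities on $O_i$ therefore give
$$\Big|\int_{\Omega_i}\operatorname{div}\mathbf v\Big|\le CH^{d/2}\|\epsilon(\mathbf v)\|_{O_i}\qquad\forall\mathbf v\in\mathbf V .$$
The shells have bounded overlap. Splitting $\xi=z+(\xi-z)$, we obtain
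$$b(\mathbf v,\xi)^2\le C\Lambda^{-1}\|z\|^2a(\mathbf v,\mathbf v)\qquad\forall\mathbf v\in\mathbf V.$$

Let $\mathbf w\in\mathbf V$ solve $a(\mathbf w,\cdot)=b(\cdot,\xi)$ on $\mathbf V$. Then $m=a(\mathbf w,\cdot)-b(\cdot,\xi)$, regarded on $\widetilde{\mathbf V}$, is a multiplier depending linearly on $z$. With $\pi_\Gamma=(\xi_\Gamma,0)$, formula (3.3) gives
$$G_{\rm I}(m,\pi_\Gamma)\le n(\xi,0)+a(\mathbf w,\mathbf w)\le C\Lambda^{-1}\|z\|^2 .$$

On the other hand, $\widetilde{\mathbf V}$ contains the restriction of each bubble $\mathbf w_F$ to a single subdomain. By (3.5),
$$G_{\rm I}(0,\pi_\Gamma)\ge c\min_{\eta_\Gamma=\xi_\Gamma}\sum_{\Omega_i\in\mathcal S}\|\eta\|_{\Omega_i}^2\ge c\,\frac hH\|z\|^2 .$$
The last step counts the boundary nodes of $\Omega_i$, where $\eta=z_i$. Lemma 5.1 gives the result. ∎

For these primal spaces, the constant in [2, Theorem 5.7] thus cannot be uniform over jumping coefficients, however the diagonal blocks are chosen. Theorem 5.8 covers the same coefficients uniformly in $\Lambda$.

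## 7. Conclusion

For the continuous-pressure discretizations considered here, tearing and elimination yield two types of definite interface systems. Under the hypotheses of Theorem 5.4, a block diagonal preconditioner can be robust in $\lambda$ only if the operator contains at least $N_*$ couplings between subdomains. A global solve such as the one in [2] is therefore necessary within the block diagonal framework.

Once the coarse problem is allowed to couple displacement and multipliers, it can be moved to the preconditioner, and the polylogarithmic bound holds for arbitrary coefficient jumps. The price is deluxe averaging and a larger coarse space, still of dimension $O(N)$. Our lower bounds concern eigenvalues rather than iteration counts, and we have not tested the new method numerically.
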